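\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\D{\mathbf{D}}\def\I{\mathbf{I}}
\def\K{\mathbf{K}}\def\LL{\mathbf{L}}\def\PP{\mathbf{P}}\def\W{\mathbf{W}}
\def\X{\mathbf{X}}\def\Z{\mathbf{Z}}\def\V{\mathbf{V}}\def\one{\mathbf{1}}
\def\bb{\boldsymbol{b}}\def\e{\boldsymbol{e}}\def\q{\boldsymbol{q}}
\def\uu{\boldsymbol{u}}\def\vv{\boldsymbol{v}}\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}\def\z{\boldsymbol{z}}\def\bxi{\boldsymbol{\xi}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
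\DeclareMathOperator{\re}{Re}

\title{Logarithmic Damping Makes PnP-FISTA Pixelwise Stable and Order-Optimal for Image Inpainting with Kernel Denoisers, and Classical Damping Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Plug-and-Play (\texttt{PnP}) reconstruction with a fixed kernel denoiser converges linearly for every momentum sequence $\alpha_k\to1$. We ask what happens at the worst pixel, uniformly in the image size and the guide, when the search window is bounded. Write $\alpha_k=1-r_k/k$, with $\alpha_k$ and $r_k$ nondecreasing. For inpainting on a $d$-dimensional grid, there is a threshold at $r_k\asymp\log k$. Above it, the $k$th \texttt{PnP-FISTA} iterate agrees at every pixel with a \texttt{PnP-ISTA} iterate of index $\asymp k^2/r_k$, up to $O(\log k/r_k)$ times the initial error. Below it, the error at a pixel can be amplified by nearly $k^{d/2}$. If \texttt{PnP-ISTA} halves every initial error in $T$ iterations, logarithmic damping does so in $O(\sqrt{T\log T})$ iterations without knowing $T$. For $d\geqslant2$, this is optimal among algorithms that exchange information between pixels only through the denoiser, whereas the classical \texttt{FISTA} momentum needs $T^{1-o(1)}$ iterations in the worst case. We also obtain pixelwise guarantees for deblurring and superresolution with damping of order $\log^2k$, and for nonlinear convex proximal denoisers with a bounded receptive field under quadratic growth.
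\end{abstract}

\section{Introduction}

Plug-and-Play (\texttt{PnP}) \cite{sreehari} and Regularization-by-Denoising (\texttt{RED}) \cite{romano} reconstruct an image by alternating a data-consistency step with a denoiser. The denoiser dominates the cost, so momentum is commonly used to reduce the number of iterations. For kernel denoisers with a fixed guide image, Sinha and Chaudhury \cite{SC} proved that the accelerated iterates converge globally and linearly whenever the momentum parameter tends to one. They also pointed out that no direct relation is available between the convergence of the accelerated and the unaccelerated iterates.

Their theorem treats all such momentum sequences alike, and it holds in a norm that depends on the problem. Passing from this norm, or from the Euclidean norm, to an individual pixel costs a factor that grows with the image size. The unaccelerated iteration has no such defect for inpainting: its largest pixel error never increases. In this paper we determine how much momentum can be used if this property is to survive up to a constant factor, and how much speed is then gained. The usual choices of momentum turn out to be too aggressive, by a logarithm.

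\subsection{PnP and RED}
Given a loss $f$, a denoiser $\W$, a step size $\gamma>0$ and $\y_1=\x_0$, the \texttt{PnP-FISTA} updates are
\begin{equation}\label{fista}
\x_k=\W\big(\y_k-\gamma\nabla f(\y_k)\big),\qquad
\y_{k+1}=\x_k+\alpha_k(\x_k-\x_{k-1}).
\end{equation}
The case $\alpha_k\equiv0$ is \texttt{PnP-ISTA}. We denote its iterates by $\uu_k$, with $\uu_0=\x_0$. The accelerated form of \texttt{RED}, called \texttt{RED-APG} \cite{reehorst}, uses the same extrapolation. Our upper bounds for linear denoisers also apply to it (Remark~\ref{rem:variants}).

We assume throughout that $\alpha_k\in[0,1]$, and we call
\[
r_k:=k(1-\alpha_k)
\]
the \emph{damping}. The classical sequence of Beck and Teboulle \cite{BT} has $r_k\to3$, and the sequences of Chambolle and Dossal \cite{CD} have $r_k\to r>3$. We say that the momentum is \emph{regular} if $\alpha_k<1$ and both $\alpha_k$ and $r_k$ are nondecreasing. The main example is \emph{logarithmic damping},
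\begin{equation}\label{logdamp}
\alpha_k=\max\Big\{0,\ 1-\frac{a\log(k+1)}{k}\Big\}.
\end{equation}

\subsection{Relation to prior work}
Linear convergence of unaccelerated \texttt{PnP} with kernel denoisers was studied in \cite{ACK,GC,SKAC}, and the accelerated case in \cite{SC}. For general convex problems, rates for slowly vanishing friction are given in \cite{AC}, and convergence of the iterates for classical momentum in \cite{BFN,JR}. Linear rates for every constant momentum under strong convexity are in \cite{LW}. The results with momentum control a spectral radius, an objective value or a Hilbert norm. The analysis of accelerated value computation for reversible chains in \cite{GG} is likewise spectral. Berthier and Li \cite{BL} showed that accelerated gossip with a translation-invariant filter scales to a damped wave equation. This is a useful picture for our negative results, in which a spatially varying filter focuses such a wave.

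We prove the following for kernel denoisers with a bounded window. All errors are measured in the maximum norm, and all constants are independent of the image size, the mask and the guide.
\begin{enumerate}
\item For inpainting with regular momentum and $r_k\geqslant C\log k$, the iterate $\x_k$ is within $C\log k/r_k$ times the initial error of an iterate $\uu_j$ with $j\asymp k^2/r_k$ (Theorem~\ref{thm:main}). If instead $r_k\leqslant c_\eta\log k$, the error can be amplified by $k^{d/2-\eta}$, and the exponent $d/2$ cannot be increased (Theorem~\ref{thm:weak}).
\item For inpainting, if \texttt{PnP-ISTA} halves every error in $T$ iterations, then \eqref{logdamp} with large $a$ needs $O(\sqrt{T\log T})$ iterations (Corollary~\ref{cor:main}). For $d\geqslant2$, this is optimal among algorithms that couple pixels only through $\W$ (Theorem~\ref{thm:opt}), while the classical momentum needs $T^{1-o(1)}$ iterations in the worst case (Corollary~\ref{cor:classical}).
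\item For deblurring and superresolution with a blur of bounded support, regular momentum with $r_k\geqslant C\log^2k$ gives a pixel-by-pixel comparison with \texttt{PnP-ISTA} (Theorem~\ref{thm:blur}). For nonlinear convex proximal denoisers with a bounded receptive field, \eqref{logdamp} gives pixelwise acceleration under quadratic growth (Theorem~\ref{thm:nonlinear}).
\end{enumerate}

Several ingredients come from elsewhere. Chebyshev approximation of $\mu^T$ \cite{carne,SV}, combined with locality, already gives a polynomial method of degree $O(\sqrt{T\log T})$ when $T$ is known. The point of Theorem~\ref{thm:main} is that the plain recursion \eqref{fista} achieves this at all time scales at once. Theorem~\ref{thm:opt} uses the idea of Barlow and Perkins \cite{BP} that a walk on a subgraph of $\mathbb Z^2$ can travel a distance $\sqrt{t\log t}$ in time $t$. The use of finite propagation to change norms is standard \cite{CGT}, and we rely on the analyticity theorem of Liskevich and Perelmuter \cite{LP}. Kindermann \cite{kindermann} expressed the residuals of Nesterov's method through Gegenbauer polynomials. For general momentum we use a form of the Schur--Szeg\H{o} recursion \cite{simon}.

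\subsection{Notations}
Images are vectors indexed by a finite box $\Omega\subset\mathbb Z^d$, and $|i-j|$ is the maximum distance between pixels $i$ and $j$. The upper bounds also hold with periodic boundaries. We write $\|\cdot\|_p$ for the $\ell_p$ norm and the induced operator norm, $\sigma(\cdot)$ and $\rho(\cdot)$ for the spectrum and spectral radius, and $\one$ for the constant image. The positive constants $C$ and $c$ may change from line to line, and $s\asymp t$ means $ct\leqslant s\leqslant Ct$.

\subsection{Organization}
Section~\ref{sec:bg} describes the model. The upper bounds are proved in Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:lower}.

\section{Background}\label{sec:bg}

We use the loss $f(\x)=\frac12\|\A\x-\bb\|_2^2$ and set $\B=\A^\top\A$. For inpainting, $\B$ is diagonal, with $\B_{ii}=1$ at observed pixels and $\B_{ii}=0$ elsewhere.

\begin{assumption}\label{ass}
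The denoiser $\W$ is symmetric, positive semidefinite, stochastic and irreducible. Moreover, $\A\one\neq\mathbf 0$, $0<\gamma\|\B\|_2\leqslant\gamma_0<1$, and $\W_{ij}=\B_{ij}=0$ whenever $|i-j|>R$.
\end{assumption}

The symmetrized nonlocal means denoiser \texttt{DSG-NLM} \cite{sreehari} with a hat window has these properties for every guide and bandwidth. We assume no lower bound on the nonzero weights, since an edge-preserving filter is designed to make some of them very small.

The first update in \eqref{fista} reads $\x_k=\PP\y_k+\q$, where $\PP=\W(\I-\gamma\B)$ and $\q=\gamma\W\A^\top\bb$.

\begin{proposition}\label{prop:P}
Under Assumption~\ref{ass}, there is $M=M(d,R,\gamma_0)\geqslant1$ such that
\begin{itemize}
\item[\rm(P1)] $\sigma(\PP)\subset[0,1)$, and $\|\varphi(\PP)\|_2\leqslant M\max_{\sigma(\PP)}|\varphi|$ for every entire function $\varphi$;
\item[\rm(P2)] $\|\PP\|_{\rm w}\leqslant M$, where $\|\X\|_{\rm w}:=\max_i\sum_j|\X_{ij}|e^{|i-j|/M}$.
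\end{itemize}
For inpainting we also have
\begin{itemize}
\item[\rm(P3)] $\PP$ is nonnegative, $\PP\one\leqslant\one$, and $\pi_i\PP_{ij}=\pi_j\PP_{ji}$ for some weights $\pi_i\in[1/M,M]$.
\end{itemize}
\end{proposition}

\begin{proof}
The inclusion $\sigma(\PP)\subset[0,1)$ is proved in \cite{SC}. The matrix $\boldsymbol\Sigma=\I-\gamma\B$ has spectrum in $[1-\gamma_0,1]$, and $\boldsymbol\Sigma\PP$ is symmetric. Hence $\boldsymbol\Sigma^{1/2}\PP\boldsymbol\Sigma^{-1/2}$ is symmetric, which gives (P1). Property (P2) holds for large $M$, since $|\PP_{ij}|\leqslant1$ and $\PP_{ij}=0$ for $|i-j|>2R$. For inpainting, take $\pi_i=\boldsymbol\Sigma_{ii}$.
\end{proof}

\begin{remark}\label{rem:variants}
Theorems~\ref{thm:main} and~\ref{thm:blur} use only these properties, so they cover the other two algorithms in \cite{SC}. For \texttt{scaled-PnP-FISTA} with the nonsymmetric denoiser $\D^{-1}\K$, where $1\leqslant\D_{ii}\leqslant(2R+1)^d$, we have $\PP=\D^{-1}\K(\I-\gamma\D^{-1}\B)$ and take $\boldsymbol\Sigma=\D-\gamma\B$. For \texttt{RED-APG} with proximal parameter $\gamma$ and relaxation $\theta\in(0,1]$, started with a denoising step, we have $\PP=(\I+\gamma\B)^{-1}(\theta\W+(1-\theta)\I)$ and take $\boldsymbol\Sigma=\I+\gamma\B$. With $t=\gamma\|\B\|_2$, a Neumann series in $(t\I-\gamma\B)/(1+t)$ gives $|(\boldsymbol\Sigma^{-1})_{ij}|\leqslant(t/(1+t))^{|i-j|/R}$. Thus (P2) holds with $M$ depending on $d$, $R$ and an upper bound for $t$.
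\end{remark}

Let $\x^*=(\I-\PP)^{-1}\q$ and $\e_k=\x_k-\x^*$. Then $\uu_j-\x^*=\PP^j\e_0$. Under (P3) we have $\|\PP\|_\infty\leqslant1$, so $\|\uu_j-\x^*\|_\infty$ is nonincreasing. We measure the speed of \texttt{PnP-ISTA} by its \emph{halving time}
\[
T:=\min\{j\geqslant1:\ \|\PP^j\|_\infty\leqslant1/2\}.
\]

The norm $\|\cdot\|_{\rm w}$ is submultiplicative. It lets us pass to the maximum norm at a cost that does not involve the number of pixels.

\begin{lemma}\label{lem:local}
If $\|\X\|_{\rm w}\leqslant e^Y$ with $Y\geqslant1$, then $\|\X\|_\infty\leqslant(5MY)^{d/p}\|\X\|_p+e^{-Y}$ for all $p\geqslant1$.
\end{lemma}

\begin{proof}
Fix a pixel $i$ and let $\|\z\|_\infty\leqslant1$. The part of $\z$ within distance $2MY$ of $i$ has $\ell_p$ norm at most $(5MY)^{d/p}$. The remaining part contributes at most $e^{-2Y}\|\X\|_{\rm w}$ to $(\X\z)_i$.
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}

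The error of \eqref{fista} is $\e_k=p_k(\PP)\e_0$, where
\[
p_0=1,\qquad p_1(\mu)=\mu,\qquad p_{k+1}=\mu\big((1+\alpha_k)p_k-\alpha_kp_{k-1}\big).
\]
We compare $p_k(\mu)$ with the power of $\mu$ that has the same slope at $\mu=1$. This slope, $\tau_k:=p_k'(1)$, depends only on the momentum:
\begin{equation}\label{tau}
\tau_0=0,\qquad\tau_1=1,\qquad\tau_{k+1}-\tau_k=1+\alpha_k(\tau_k-\tau_{k-1}).
\end{equation}
In Sections~\ref{sec:prelim}--\ref{sec:blur}, constants depend only on $d$ and $M$.

\subsection{Preliminaries}\label{sec:prelim}
We have $p_k(s^2)=s^kq_k(s)$, where
\begin{equation}\label{qrec}
q_0=1,\qquad q_1(s)=s,\qquad q_{k+1}=(1+\alpha_k)s\,q_k-\alpha_kq_{k-1}.
\end{equation}
Note that $q_k$ has degree $k$ and $q_k(1)=1$.

\begin{lemma}\label{lem:schur}
Let $z=e^{\ii\psi}$ with $\im\psi>0$, and let $\beta_j=(1-\alpha_j)/(1+\alpha_j)$. Define
\[
\omega_1=-z^2,\qquad\omega_{j+1}=z^2\,\frac{\omega_j-\beta_j}{1-\beta_j\omega_j},\qquad
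\Pi_k=\prod_{j=1}^{k-1}\frac{1-\beta_j\omega_j}{1+\beta_j}.
\]
Then $|\omega_k|\leqslant|z|^2$, $0<|\Pi_k|\leqslant1$, and
\begin{equation}\label{product}
z^kq_k(\cos\psi)=\tfrac12(1-\omega_k)\,\Pi_k .
\end{equation}
Consequently, all zeros of $q_k$ lie in $[-1,1]$, and $|q_k(\cos\psi)|\leqslant e^{k|\im\psi|}$ for all $\psi\in\mathbb C$.
\end{lemma}

\begin{proof}
The bounds on $\omega_k$ and $\Pi_k$ hold because $\omega\mapsto(\omega-\beta_j)/(1-\beta_j\omega)$ maps the open unit disc into the closed one. Put $V_j=q_j-zq_{j-1}$ and $U_j=q_j-z^{-1}q_{j-1}$, evaluated at $\cos\psi$. Then $V_1=-U_1=(z^{-1}-z)/2$, and \eqref{qrec} becomes
\[
V_{j+1}=\frac{z^{-1}V_j-\beta_jzU_j}{1+\beta_j},\qquad
U_{j+1}=\frac{zU_j-\beta_jz^{-1}V_j}{1+\beta_j}.
\]
By induction, $z^2U_k=\omega_kV_k$ and $V_k=z^{1-k}V_1\Pi_k$. Substituting in $(z^{-1}-z)q_k=z^{-1}V_k-zU_k$ gives \eqref{product}. The claim about zeros follows since $\cos\psi$ ranges over $\mathbb C\setminus[-1,1]$. The last bound extends from $\im\psi>0$ by continuity and symmetry.
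\end{proof}

In particular, $|p_k(\mu)|\leqslant\mu^{k/2}$ on $[0,1]$. Under Assumption~\ref{ass}, a row of $p_k(\PP)$ has at most $(4Rk+1)^d$ nonzero entries. Hence, for every momentum sequence,
\begin{equation}\label{crude}
\|p_k(\PP)\|_\infty\leqslant Ck^{d/2}\rho(\PP)^{k/2}.
\end{equation}
Our task is to remove the factor $k^{d/2}$ without assuming anything about $\rho(\PP)$.

\begin{lemma}\label{lem:zeros}
Let the momentum be regular. Fix $k$ with $r:=r_k\geqslant1$, and put $\tau=\tau_k$. Then
\begin{equation}\label{taubound}
\max\{k,\,k^2/(4r)\}\leqslant\tau\leqslant k^2/r.
\end{equation}
Moreover, $p_k(1-z/\tau)=\prod_{i=1}^k(1-w_iz)$ with $0<w_i\leqslant16/r$ and $\sum_iw_i=1$, and
\begin{equation}\label{decay}
|p_k(1-z/\tau)|\leqslant e^{-\min\{z,\,r/16\}}\qquad(0\leqslant z\leqslant\tau).
\end{equation}
\end{lemma}

\begin{proof}
For $j\leqslant k$ we have $\max\{0,1-r/j\}\leqslant\alpha_j\leqslant\alpha:=1-r/k$. Induction in \eqref{tau} gives $\max\{1,j/(1+r)\}\leqslant\tau_j-\tau_{j-1}\leqslant k/r$, and \eqref{taubound} follows.

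If $\alpha=0$, then $p_k=\mu^k$ and the other claims are clear. Otherwise put $s_0=2\sqrt\alpha/(1+\alpha)$, which lies in $[\sqrt\alpha,1)$. We claim that $t_j:=q_j(s_0)/q_{j-1}(s_0)\geqslant\sqrt\alpha$ for $1\leqslant j\leqslant k$. Indeed, $t_1=s_0$, and inductively
\[
t_{j+1}=s_0-\alpha_j(1/t_j-s_0)\geqslant s_0-\alpha(1/\sqrt\alpha-s_0)=\sqrt\alpha .
\]
The polynomials $q_j(s_0s)/q_j(s_0)$, $j\leqslant k$, therefore satisfy \eqref{qrec} with parameters $\alpha_j/(t_jt_{j+1})\in[0,1]$. By Lemma~\ref{lem:schur}, the zeros of $q_k$ lie in $[-s_0,s_0]$, and $|q_k|\leqslant q_k(s_0)$ there. Thus the zeros of $p_k$ lie in $[0,s_0^2]$, and $|p_k|\leqslant p_k(s_0^2)$ there. Also,
\[
z_0:=\tau(1-s_0^2)=\tau\Big(\frac{1-\alpha}{1+\alpha}\Big)^2\geqslant\frac{k^2}{4r}\cdot\frac{r^2}{4k^2}=\frac r{16}.
\]
This gives the factorization with $w_i\leqslant1/z_0$, and $\sum w_i=1$ because $p_k'(1)=\tau$. For $0\leqslant z\leqslant z_0$ all factors are nonnegative, so the product is at most $e^{-z}$. For $z_0\leqslant z\leqslant\tau$ its modulus is at most its value at $z_0$.
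\end{proof}

We can now expand the accelerated iterate around the continuous-time form of \texttt{PnP-ISTA}.

\begin{lemma}\label{lem:expand}
In the setting of Lemma~\ref{lem:zeros}, assume {\rm(P1)} and {\rm(P2)}, and put $\Z=\tau(\I-\PP)$. There are real numbers $h_j$, with $h_0=1$, $h_1=0$ and $|h_j|\leqslant(16e/(rj))^{j/2}$ for $j\geqslant2$, such that
\[
\Big\|p_k(\PP)-\sum_{j=0}^Jh_j\Z^je^{-\Z}\Big\|_\infty\leqslant Ck^de^{-J}
\qquad\text{for all integers }1\leqslant J\leqslant r/C.
\]
\end{lemma}

\begin{proof}
Let $\sum_jh_jz^j$ be the Taylor series of
\[
H(z)=e^zp_k(1-z/\tau)=\prod_i(1-w_iz)e^{w_iz}.
\]
For complex $w$ we have $|(1-w)e^w|^2=(1-2\re w+|w|^2)e^{2\re w}\leqslant e^{|w|^2}$. Hence $|H(z)|\leqslant e^{8|z|^2/r}$. Cauchy's estimate on $|z|^2=rj/16$ gives the bound on $h_j$.

Put $E(z)=p_k(1-z/\tau)-e^{-z}\sum_{j\leqslant J}h_jz^j$. For $0\leqslant z\leqslant2J$,
\[
|E(z)|\leqslant\sum_{j>J}(64eJ/r)^{j/2}\leqslant e^{-J}.
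\]
For $2J\leqslant z\leqslant\tau$, we use \eqref{decay} and $z^je^{-z/2}\leqslant(2j)^j$ to get
\[
|E(z)|\leqslant e^{-J}+e^{-J}\sum_{j=0}^J(64eJ/r)^{j/2}\leqslant3e^{-J}.
\]
So $\|E(\Z)\|_2\leqslant3Me^{-J}$ by (P1). By (P2), $\|p_k(\PP)\|_{\rm w}\leqslant(3M)^k$ and $\|\Z\|_{\rm w}\leqslant2Mk^2$. Since $J\leqslant k$, this gives $\|E(\Z)\|_{\rm w}\leqslant e^{Ck^2}$. Apply Lemma~\ref{lem:local} with $p=2$ and $Y=Ck^2$.
\end{proof}

It remains to bound the terms $\Z^je^{-\Z}$. We use the following theorem of Liskevich and Perelmuter \cite{LP}. If $e^{-t\LL}$, $t\geqslant0$, is self-adjoint on $\ell_2(\pi)$, preserves nonnegativity, and is a contraction on $\ell_\infty$, then for $1<p<\infty$ the operator $e^{-z\LL}$ is a contraction on complex $\ell_p(\pi)$ whenever $|\arg z|\leqslant\arccos|1-2/p|$.

\begin{lemma}\label{lem:deriv}
In the setting of Lemma~\ref{lem:expand}, assume also {\rm(P3)}, and let $J\geqslant\log k$. Then $\|\Z^je^{-\Z/2}\|_\infty\leqslant(CjJ)^{j/2}$ for $1\leqslant j\leqslant J$.
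\end{lemma}

\begin{proof}
By (P3), the quoted theorem applies to $\LL=\I-\PP$. Let $|w|\leqslant\varrho\leqslant1/2$ and $p=2/\varrho^2$. Then $\cos\arg(1+w)\geqslant\sqrt{1-\varrho^2}\geqslant1-2/p$, so $\|e^{-(1+w)\Z/2}\|_p\leqslant M^2$. Lemma~\ref{lem:local} with $Y=Ck^2$ yields
\[
\|e^{-(1+w)\Z/2}\|_\infty\leqslant Ck^{d\varrho^2}.
\]
By Cauchy's estimate at $w=0$, we get $\|\Z^je^{-\Z/2}\|_\infty\leqslant Cj!\,(2/\varrho)^jk^{d\varrho^2}$. Take $\varrho=\frac12\sqrt{j/J}$, so that $k^{d\varrho^2}\leqslant e^{dj/4}$.
\end{proof}

\subsection{Pixelwise convergence}
The factor $j^{j/2}$ in Lemma~\ref{lem:deriv} cancels the factor $j^{-j/2}$ in the bound on $h_j$. What remains is a geometric series in $\sqrt{J/r}$, and this is the source of the logarithmic threshold.

\begin{theorem}\label{thm:main}
Consider inpainting under Assumption~\ref{ass}, or more generally assume {\rm(P1)--(P3)}. Let the momentum be regular. There are $C,c>0$, depending only on $d$ and $M$, such that for every $\x_0$ and every $k\geqslant2$ with $r_k\geqslant C\log k$,
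\begin{align}
\|\x_k-\uu_{\lfloor\tau_k\rfloor}\|_\infty&\leqslant\frac{C\log k}{r_k}\,\|\x_0-\x^*\|_\infty,\label{track}\\
\|\x_k-\x^*\|_\infty&\leqslant2\,\|\uu_{\lceil\tau_k/4\rceil}-\x^*\|_\infty+e^{-cr_k}\|\x_0-\x^*\|_\infty.\label{dominate}
\end{align}
Here $k^2/(4r_k)\leqslant\tau_k\leqslant k^2/r_k$.
\end{theorem}

\begin{proof}
Write $r=r_k$, $\tau=\tau_k$ and $\LL=\I-\PP$, and assume $\|\e_0\|_\infty=1$. If $\log k\leqslant J\leqslant r/C$, Lemmas~\ref{lem:expand} and~\ref{lem:deriv} give
\[
\sum_{j=2}^J|h_j|\,\|\Z^je^{-\Z/2}\|_\infty\leqslant\sum_{j\geqslant2}(CJ/r)^{j/2}\leqslant CJ/r .
\]
Therefore
\begin{equation}\label{key}
\|\e_k-e^{-\Z}\e_0\|_\infty\leqslant\frac{CJ}r\,\|e^{-\Z/2}\e_0\|_\infty+Ck^de^{-J}.
\end{equation}
We will also use $\|e^{-t\LL}\|_\infty\leqslant1$ for $t\geqslant0$, and $r\leqslant k\leqslant\tau$.

Take $J=\lceil(d+1)\log k\rceil$ in \eqref{key}. Then $\|p_k(\PP)-e^{-\tau\LL}\|_\infty\leqslant C\log k/r$. Let $m=\lfloor\tau\rfloor$, so that $k\leqslant m\leqslant k^2$. The zero momentum is regular, with $r_m=\tau_m=m$. The estimate just proved therefore gives $\|\PP^m-e^{-m\LL}\|_\infty\leqslant C\log m/m\leqslant C\log k/r$. Finally, $\tau-m\leqslant1$ and $m\geqslant\tau/2$, so Lemma~\ref{lem:deriv} gives
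\[
\|e^{-m\LL}-e^{-\tau\LL}\|_\infty\leqslant\|\LL e^{-\Z/2}\|_\infty\leqslant C\sqrt J/\tau\leqslant C\log k/r.
\]
Adding the three bounds proves \eqref{track}.

Next take $J=\lfloor r/C'\rfloor$, with $C'$ so large that the coefficient $CJ/r$ in \eqref{key} is at most one. Then
\[
\|\e_k\|_\infty\leqslant2\|e^{-\Z/2}\e_0\|_\infty+Ck^de^{-J}.
\]
We have $e^{-\Z/2}=\mathbb E\,\PP^n$, where $n$ is a Poisson variable with mean $\tau/2$. The event $n<\tau/4$ has probability at most $e^{-c\tau}$. Hence $\|e^{-\Z/2}\e_0\|_\infty\leqslant\|\PP^{\lceil\tau/4\rceil}\e_0\|_\infty+e^{-c\tau}$. This proves \eqref{dominate} once $r/\log k$ is large enough.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, use the momentum \eqref{logdamp} with $a\geqslant C$. Then $\|\e_k\|_\infty\leqslant(1+C/a)\|\e_0\|_\infty$ for all $k$. Moreover, $\|\e_k\|_\infty\leqslant\frac12\|\e_0\|_\infty$ for all $k\geqslant C_a\sqrt{T\log(2T)}$, where $C_a$ depends only on $a$, $d$ and $M$.
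\end{corollary}

\begin{proof}
If $\alpha_k=0$, then $\x_k=\uu_k$. Otherwise $r_k=a\log(k+1)$, and the first claim follows from \eqref{track}. For $k$ as in the second claim, we have $\tau_k/4\geqslant3T$ and $e^{-cr_k}\leqslant1/4$. Now apply \eqref{dominate}.
\end{proof}

\subsection{Extension to deblurring and superresolution}\label{sec:blur}
When $\A$ contains a blur, $\PP$ can have negative entries, and Lemma~\ref{lem:deriv} is not available. One more logarithm in the damping makes up for this. The resulting comparison holds at each pixel separately.

\begin{theorem}\label{thm:blur}
Suppose Assumption~\ref{ass} holds, or more generally {\rm(P1)} and {\rm(P2)}. Let the momentum be regular. For every $k\geqslant2$ with $r_k\geqslant C\log^2k$, every $\x_0$ and every pixel $i$,
\[
|(\x_k-\x^*)_i|\leqslant2\max_{\tau_k/2\leqslant j\leqslant2\tau_k}|(\uu_j-\x^*)_i|+e^{-c\sqrt{r_k}}\,\|\x_0-\x^*\|_\infty .
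\]
\end{theorem}

\begin{proof}
Assume $\|\e_0\|_\infty=1$, and let $J=\lfloor\sqrt r/C'\rfloor$ for a large constant $C'$. Put $\varphi(w)=(e^{-(1+w)\Z}\e_0)_i$, and let $S$ be the maximum of $|\varphi|$ on $[-\frac14,\frac14]$. By (P1) and Lemma~\ref{lem:local}, $|\varphi|\leqslant Ck^d$ on the unit disc. So the Taylor polynomial $\varphi_J$ of degree $J$ is bounded on $[-\frac14,\frac14]$ by $S':=S+Ck^d4^{-J}$. Bernstein's growth bound for polynomials gives $|\varphi_J(w)|\leqslant S'e^{4J|w|}$ on $\mathbb C$. By Cauchy's estimate on $|w|=j/(4J)$,
\[
|(\Z^je^{-\Z}\e_0)_i|=|\varphi_J^{(j)}(0)|\leqslant(4eJ)^jS'\qquad(1\leqslant j\leqslant J).
\]
For large $C'$ we have $\sum_{j\geqslant2}|h_j|(4eJ)^j\leqslant1$. Hence $|(\e_k)_i|\leqslant2S+Ck^de^{-J}$ by Lemma~\ref{lem:expand}.

For $w\in[-\frac14,\frac14]$, we have $\varphi(w)=\mathbb E(\PP^n\e_0)_i$ with $n$ Poisson of mean $(1+w)\tau$. The event $n\notin[\tau/2,2\tau]$ has probability at most $2e^{-c\tau}$, and $\|\PP^n\|_\infty\leqslant C(n+1)^{d/2}$ by Lemma~\ref{lem:local}. By the Cauchy--Schwarz inequality, this event contributes at most $Ck^de^{-c\tau}$ to $S$. The result follows.
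\end{proof}

\subsection{Extension to nonlinear denoisers}
Now let the denoiser in \eqref{fista} be the proximal operator of a closed proper convex function $g$. Suppose its output at a pixel depends only on the input within distance $R$. An example is a trained convolutional gradient-step denoiser $\x\mapsto\x-\nabla\Phi(\x)$, where $\Phi$ is convex and $\nabla\Phi$ is $1$-Lipschitz. We do not obtain \eqref{track} in this setting, but the same momentum still accelerates at every pixel. The proof combines locality with a standard energy argument; see \cite{AC} for arguments of this type.

\begin{theorem}\label{thm:nonlinear}
Let the denoiser be as above, let $\gamma\|\B\|_2\leqslant1$, and let $\B_{ij}=0$ for $|i-j|>R$. Suppose that $F=\gamma f+g$ satisfies
\begin{equation}\label{growth}
F(\x)\geqslant F(\x^*)+\tfrac\delta2\|\x-\x^*\|_2^2\qquad\text{for all }\x,
\end{equation}
for some $\x^*$ and $\delta\in(0,\frac12]$. For regular momentum and $k\geqslant1$, with constants depending only on $d$ and $R$,
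\[
\|\e_k\|_\infty\leqslant Ck^{d/2}\delta^{-1/2}\exp\big(-c\min\{r_k,\ \delta k^2/r_k\}\big)\,\|\e_0\|_\infty .
\]
In particular, \eqref{logdamp} with $a\geqslant C$ gives $\|\e_k\|_\infty\leqslant\|\e_0\|_\infty/k$ for all $k\geqslant C_a\delta^{-1/2}\log(1/\delta)$.
\end{theorem}

\begin{proof}
Assume $F(\x^*)=0$. By \cite[Lemma~2.3]{BT}, for all $\z$,
\begin{equation}\label{btineq}
F(\x_{j+1})+\tfrac12\|\x_{j+1}-\z\|_2^2\leqslant F(\z)+\tfrac12\|\y_{j+1}-\z\|_2^2 .
\end{equation}
Put $\vv_j=\x_j-\x_{j-1}$, $E_j=F(\x_j)+\frac12\|\vv_j\|_2^2$, $s=r_k/k$ and $S=s/\delta+1/s$. Taking $j=0$ and $\z=\x^*$ shows that $E_1\leqslant3\|\e_0\|_2^2$. Taking $\z=\x_j$ gives
\begin{equation}\label{energy}
E_{j+1}\leqslant E_j-\tfrac s2\|\vv_j\|_2^2\qquad(1\leqslant j\leqslant k).
\end{equation}
Let $G_j=\frac12(\|\e_j\|_2^2-\alpha_{j-1}\|\e_{j-1}\|_2^2)$. Taking $\z=\x^*$ and using $\alpha_{j-1}\leqslant\alpha_j\leqslant1$ gives
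\begin{equation}\label{virial}
F(\x_{j+1})\leqslant G_j-G_{j+1}+\|\vv_j\|_2^2 .
\end{equation}
If $k/2\leqslant j-1<k$, then $1-\alpha_{j-1}\leqslant2s$. By \eqref{growth}, it follows that $|G_j|\leqslant(2\delta^{-1/2}+2s/\delta)E_{j-1}\leqslant3SE_{j-1}$. Summing \eqref{energy} and \eqref{virial}, we obtain for $k/2\leqslant m<m'\leqslant k$ that
\[
(m'-m)E_{m'}\leqslant\sum_{j=m+1}^{m'}E_j\leqslant10SE_m .
\]
Thus $E_j$ is halved every $\lceil20S\rceil$ steps in this range. Hence $\|\e_k\|_2\leqslant C\delta^{-1/2}e^{-ck/S}\|\e_0\|_2$, where $k/S\geqslant\frac12\min\{r_k,\delta k^2/r_k\}$.

Pixel $i$ of $\x_k$ depends on $\x_0$ only within distance $2Rk$ of $i$. To estimate it, we may replace $\x_0$ by $\x^*$ elsewhere, and then $\|\e_0\|_2\leqslant Ck^{d/2}\|\e_0\|_\infty$. This proves the first claim. For $k$ as in the second claim, $\delta k^2\geqslant r_k^2$ and $\delta^{-1/2}\leqslant k$, so the factor is at most $Ck^{d/2+1-ca}$.
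\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix a step size $\gamma\in(0,1)$. In this section, a \emph{problem} is an inpainting problem on a box in $\mathbb Z^d$ that satisfies Assumption~\ref{ass} with $R=3$. Constants may depend on $d$ and $\gamma$.

\subsection{Optimality of logarithmic damping}
Call an algorithm \emph{denoiser-local} if it starts from the images $\mathbf 0$ and $\A^\top\bb$ and forms each new image in one of two ways: by applying $\W$ to an earlier image, or as a linear combination of earlier images with diagonal matrices as coefficients. The coefficients may depend on the problem in any way. For inpainting, this includes arbitrary momentum, restarts, \texttt{PnP-ADMM}, Anderson acceleration and diagonally preconditioned conjugate gradients. It excludes multigrid and direct solvers.

\begin{theorem}\label{thm:opt}
Let $d\geqslant2$. For every large $k$ there is a problem with $\x^*=\one$, with halving time $T\leqslant Ck^2/\log k$, and satisfying \eqref{growth} with $\delta\geqslant c(\log k/k)^2$, on which the output of every denoiser-local algorithm that calls $\W$ at most $k$ times vanishes at some pixel.
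\end{theorem}

Thus the orders $\sqrt{T\log T}$ in Corollary~\ref{cor:main} and $\delta^{-1/2}\log(1/\delta)$ in Theorem~\ref{thm:nonlinear} cannot be improved by such algorithms.

\begin{proof}
Let $N=\lfloor\frac12\log_2k\rfloor$ and $\ell=\lfloor k/N\rfloor+1$. Take a binary tree with $N$ generations, and replace each edge by a path of length $\ell$. To draw it in $\mathbb Z^2$, leave each branching vertex of generation $j$ by going $2^{N-j-1}$ steps up or down and then $\ell-2^{N-j-1}$ steps to the right. Double all coordinates, and let $\Omega$ be a box containing the result.

Observe all pixels except the non-leaf vertices of the tree. Keep the tree edges, and join any two observed pixels at distance at most $2$. The graph is connected, because every pixel with odd first coordinate is observed. Give each edge the weight $c_0=\frac12\,5^{-d}$, and let $\I-\W$ be the weighted Laplacian. Then $\W$ is strictly diagonally dominant and satisfies Assumption~\ref{ass}. With $\bb=\A\one$ we have $\x^*=\one$. The root is at graph distance $N\ell>k$ from the observed pixels, so the output vanishes there.

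Consider the random walk with transition matrix $\W$, and let $n_h$ be the number of tree vertices at depth $h$. The expected time to pass from depth $h$ to depth $h+1$ is $(n_0+\dots+n_h)/(c_0n_{h+1})\leqslant2\ell/c_0$. So the walk reaches an observed pixel in expected time at most $CN\ell^2$ from anywhere. Now $(\PP^j\one)_i$ is the probability of surviving $j$ steps if the walk is killed with probability $\gamma$ whenever it lands on an observed pixel. Markov's inequality gives $T\leqslant CN\ell^2\leqslant Ck^2/\log k$.

Here $F$ is quadratic with Hessian $\gamma\B+\W^{-1}-\I\succeq\gamma\B+\I-\W$. Let $\z$ be an image, and let $\mathcal E$ be the sum of its squared differences over the tree edges. If a path joins a branching vertex $i$ to its child $j$, then $z_i^2\leqslant\frac32z_j^2+3\ell\mathcal E_{ij}$, where $\mathcal E_{ij}$ is the part of $\mathcal E$ on that path. Each branching vertex has two children, so summing gives
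\[
\sum_{\text{branching}}z_i^2\leqslant3\sum_{\text{leaves}}z_i^2+6\ell\mathcal E.
\]
Every value on the path has square at most $2z_j^2+2\ell\mathcal E_{ij}$. Hence $\|\z\|_2^2\leqslant C\ell\,\z^\top\B\z+C\ell^2\mathcal E$, and $\delta\geqslant c/\ell^2$.
\end{proof}

\subsection{Instability below the threshold}
We use a denoiser that smooths within nested shells of geometrically increasing size and couples adjacent shells weakly. With too little damping, an oscillation travels from the outer shells to the innermost one with little loss of energy, and its amplitude grows accordingly. We first isolate the property of a polynomial that makes this happen.

Fix $0<\eta<1/(8d+24)$; constants may now depend on $\eta$. Choose first $y\in(0,1)$ small and then $b\in(1,2]$ close to $1$, so that
\begin{equation}\label{yb}
(1-\eta)(1+b)\sinh y\leqslant(2-\eta)y,\qquad\log b\leqslant\eta y/4 .
\end{equation}
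Given a large $k$ and $\psi_0\in[1/k,1]$, let $\ell=k^{(d+3)\eta}$, and let $N$ be the largest integer with $b^{N/d}\leqslant\ell^{-2}(k/\psi_0)^{1/2}$. Then $k^{d/4}\leqslant b^N\leqslant k^d$, so $N\asymp\log k$. Put
\[
\kappa=\tfrac12(1-\eta)N,\qquad\varepsilon=\frac{2\kappa\tan\psi_0}k,\qquad x_*=1+b+\ii(b-1).
\]

\begin{lemma}\label{lem:horn}
Let $k$ be large, and let $Q$ be a real polynomial. Suppose that, for some $\Lambda>0$,
\begin{align}
|Q(x)|&\leqslant\Lambda k^{\eta}e^{\kappa|\im x|}\quad\text{if }|x|\leqslant10\text{ or }x\in[0,1/\varepsilon],\label{U}\\
|Q(x_*)|&\geqslant\Lambda k^{-\eta}e^{\kappa\im x_*}.\label{Lo}
\end{align}
Then there is a symmetric, positive semidefinite, stochastic, irreducible, nearest-neighbor matrix $\W_0$ on a cube in $\mathbb Z^d$ such that
\[
\big\|Q\big((\I-\W_0)/\varepsilon\big)\big\|_\infty\geqslant\Lambda\,(k/\psi_0)^{d/4}\,k^{-C_d\eta},
\]
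where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
\emph{Step 1: a chain.} For sequences $\bxi=(\xi_0,\dots,\xi_N)$, define
\[
(\LL_b\bxi)_j=(\xi_j-\xi_{j-1})+b(\xi_j-\xi_{j+1}),
\]
omitting the first term at $j=0$ and the second at $j=N$. This operator is self-adjoint for the weights $b^j$, and its spectrum lies in $[0,2(1+b)]$. Let $\bxi$ solve $(\LL_b\bxi)_j=x_*\xi_j$ for $j<N$, with $\xi_0=1$. The characteristic roots are $-\ii$ and $\ii/b$, so $|\xi_j|\leqslant C$. For every polynomial $Q_N$ of degree at most $N$, we have $(Q_N(\LL_b)\bxi)_0=Q_N(x_*)$.

Write $x=(1+b)(1-\cos\phi)$ and $Q=\sum_mc_m\cos m\phi$, and let $Q_N$ be the sum over $m\leqslant N$. For $|\im\phi|\leqslant y$ we have $|x|\leqslant10$ and $|\im x|\leqslant(1+b)\sinh y$. Shifting the contour and using \eqref{U} and \eqref{yb}, we get
\[
|c_m|\leqslant2\Lambda k^\eta e^{(1-\eta/2)yN-ym}.
\]
The point $x_*$ corresponds to $\sinh|\im\phi|=(b-1)/(b+1)$, so $|\im\phi|\leqslant\frac12\log b$ there. Hence $|Q-Q_N|\leqslant C\Lambda k^\eta b^{-3N/2}$ at $x_*$ and on $\sigma(\LL_b)$. The weighted norm of $\bxi$ is at most $Cb^{N/2}$. Therefore $(Q(\LL_b)\bxi)_0=Q(x_*)+O(\Lambda k^\eta)$. Since $e^{\kappa(b-1)}\geqslant b^{(1-\eta)N/2}$, \eqref{Lo} gives, for large $k$,
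\begin{equation}\label{signal}
|(Q(\LL_b)\bxi)_0|\geqslant\tfrac12\Lambda\,k^{-(1+d/2)\eta}\,b^{N/2}.
\end{equation}

\emph{Step 2: the denoiser.} Let $\ell_j=\lceil\ell(1+b+\dots+b^j)^{1/d}\rceil$ and $\ell_{-1}=0$. Partition the lattice cube $[0,\ell_N)^d$ into the shells $S_j=[0,\ell_j)^d\setminus[0,\ell_{j-1})^d$. Then $|S_j|=\ell^db^j(1+O(1/\ell))$. Give weight $1/(4d)$ to each nearest-neighbor edge inside a shell. Distribute the total weight $\varepsilon|S_{j+1}|$ equally over the $d\ell_j^{d-1}$ edges between $S_j$ and $S_{j+1}$. Each of these edges gets weight $\asymp\varepsilon\ell_j$, which is $o(1)$. Let $\LL_{\rm in}$ and $\LL_{\rm out}$ be the Laplacians of the two families of edges. Then $\W_0=\I-\LL_{\rm in}-\LL_{\rm out}$ is diagonally dominant and has the required properties. Put $\X=(\I-\W_0)/\varepsilon$.

For an image $\z$, let $\bar\z$ be obtained by averaging over each shell, and let $\z'=\z-\bar\z$. We claim that
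\begin{equation}\label{trace}
\langle\z',\LL_{\rm out}\z'\rangle\leqslant C\varepsilon\ell_N^2\,\langle\z,\LL_{\rm in}\z\rangle .
\end{equation}
The shell $S_j$ is a union of $d$ boxes with sides $\asymp\ell_j$, all of which contain the cube $[\ell_{j-1},\ell_j)^d$ of comparable volume. The Poincar\'e inequality on these boxes gives $\sum_{S_j}z_i'^2\leqslant C\ell_j^2\mathcal E_j$, where $\mathcal E_j$ is the sum of squared nearest-neighbor differences of $\z$ in $S_j$. On a line of $m$ pixels with values $t_1,\dots,t_m$,
\[
t_1^2\leqslant\frac2m\sum_it_i^2+2m\sum_i(t_{i+1}-t_i)^2.
\]
So the sum of $z_i'^2$ over the faces of the boxes is at most $C\ell_j\mathcal E_j$. All edges between shells end on these faces, and \eqref{trace} follows.

\emph{Step 3: comparison.} Identify sequences with images that are constant on each shell. Let $\LL_b\vv=x\vv$, with $\|\vv\|_2=1$ as an image. The shell average of $\X\vv$ is given by the formula for $\LL_b\vv$, with $b$ replaced by $|S_{j+1}|/|S_j|=b+O(1/\ell)$. Hence $|\langle(\X-x\I)\vv,\bar\z\rangle|\leqslant C\|\z\|_2/\ell$ and $\langle\vv,\LL_{\rm out}\vv\rangle\leqslant C\varepsilon$. By the Cauchy--Schwarz inequality and \eqref{trace},
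\[
|\langle(\X-x\I)\vv,\z'\rangle|=\varepsilon^{-1}|\langle\LL_{\rm out}\vv,\z'\rangle|
\leqslant C\sqrt\varepsilon\,\ell_N\,\langle\z,\X\z\rangle^{1/2}.
\]
Our parameters satisfy $\sqrt\varepsilon\,\ell_N\leqslant C\sqrt N/\ell$. As $\z$ is arbitrary,
\begin{equation}\label{quasi}
\|(\I+\X)^{-1/2}(\X-x\I)\vv\|_2\leqslant C\sqrt N/\ell .
\end{equation}
For all $x'\in[0,1/\varepsilon]$ we have
\[
|Q(x')-Q(x)|\leqslant CN\Lambda k^\eta\,\frac{|x'-x|}{\sqrt{1+x'}} .
\]
For $x'\leqslant8$, this follows from \eqref{U} and Cauchy's estimate with radius $1/\kappa$. For $x'>8$, it follows directly from \eqref{U}, since $x\leqslant6$. The spectral theorem and \eqref{quasi} now give $\|Q(\X)\vv-Q(x)\vv\|_2\leqslant CN^{3/2}\Lambda k^\eta/\ell$.

Expand $\bxi$ in the $N+1$ eigenvectors of $\LL_b$. Since $|S_j|\asymp|S_0|b^j$, we obtain
\[
\|Q(\X)\bxi-Q(\LL_b)\bxi\|_2\leqslant CN^2\Lambda k^{-(d+2)\eta}\,b^{N/2}|S_0|^{1/2}.
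\]
At some pixel of $S_0$, the difference is therefore negligible compared with \eqref{signal}. The lemma follows, because $\|\bxi\|_\infty\leqslant C$ and $b^{N/2}\asymp\ell^{-d}(k/\psi_0)^{d/4}$.
\end{proof}

\begin{theorem}\label{thm:weak}
Let $d\geqslant1$, $\eta>0$ and $\alpha_j\in[0,1]$.
\begin{enumerate}
\item[\rm(a)] There is $c_\eta>0$ such that, for every large $k$ with $\max_{j\leqslant k}r_j\leqslant c_\eta\log k$, some problem has
\[
\|p_k(\PP)\|_\infty\geqslant k^{d/2-\eta}.
\]
\item[\rm(b)] Suppose $r_j\to r<\infty$, and let $1<\nu<2$. For every large $k$, some problem with halving time $T\leqslant Ck^\nu$ has
\[
\|p_k(\PP)\|_\infty\geqslant k^{\,d(2+\nu)/8-r(2-\nu)/4-\eta}.
\]
\end{enumerate}
In both cases, every second column of the image is observed.
\end{theorem}

\begin{proof}
It suffices to prove the bounds for small $\eta$, with a loss of $(C_d+1)\eta$ in the exponent. Take
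\[
\text{(a)}\quad\psi_0=\frac{K\log k}k,\quad\Lambda=1;\qquad\qquad
\text{(b)}\quad\psi_0=k^{-\nu/2},\quad\Lambda=(k\psi_0)^{-r/2},
\]
where $K$ is a large constant. We apply Lemma~\ref{lem:horn} to $Q(x)=p_k((1-\varepsilon x)\cos^2\psi_0)$. Its conclusion gives the stated exponents for $p_k(\cos^2\psi_0\,\W_0)$.

\emph{The inpainting problem.} Interleave two copies of the cube along the first axis, and observe the second copy. Let
\[
\W=\W_0\otimes\V,\qquad\V=\begin{pmatrix}1-w&w\\w&1-w\end{pmatrix},\qquad0<w\leqslant\tfrac12 .
\]
Assumption~\ref{ass} holds with $R=3$, and $\PP=\W_0\otimes\V'$, where $\V'=\V\operatorname{diag}(1,1-\gamma)$. The largest eigenvalue of $\V'$ is $1$ at $w=0$ and $1-\gamma/2$ at $w=\frac12$. Choose $w$ so that it equals $\cos^2\psi_0$. Testing on tensor products with the corresponding eigenvector gives $\|p_k(\PP)\|_\infty\geqslant\|p_k(\cos^2\psi_0\,\W_0)\|_\infty$. Also, $\|\PP^j\|_\infty\leqslant C\cos^{2j}\psi_0$, so $T\leqslant C\psi_0^{-2}$.

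\emph{Reduction to $q_k$.} It remains to verify \eqref{U} and \eqref{Lo}. Define $\psi(x)$ by $\cos^2\psi=(1-\varepsilon x)\cos^2\psi_0$ and $\psi(0)=\psi_0$. Then $Q(x)=\cos^k\psi\;q_k(\cos\psi)$. Real $x\in[0,1/\varepsilon]$ correspond to $\psi\in[\psi_0,\pi/2]$. For $|x|\leqslant10$, the choice of $\varepsilon$ and Taylor's formula give
\[
k\psi(x)=k\psi_0+\kappa x+O\big(\kappa^2/(k\psi_0)\big),\qquad|\cos^k\psi(x)|=1+o(1).
\]
The $O$-term tends to zero in case (b). In case (a) it is at most $C\log k/K$, and we fix $K$ so that it is below both $\frac\eta4\log k$ and $\frac12\kappa(b-1)$. In both cases, $\psi_*:=\psi(x_*)$ satisfies $\im\psi_*\asymp\log k/k$ and $|\psi_*|\leqslant2\psi_0$. By continuity and conjugation, it suffices to prove that
\begin{align}
|e^{\ii k\psi}q_k(\cos\psi)|&\leqslant\Lambda k^{\eta/2}\quad\text{if }\im\psi>0\text{ and }\psi_0/2\leqslant\re\psi\leqslant\pi/2,\label{qU}\\
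|e^{\ii k\psi_*}q_k(\cos\psi_*)|&\geqslant\Lambda k^{-\eta/2}.\label{qL}
\end{align}

\emph{Case (a).} By Lemma~\ref{lem:schur}, the function $h(\psi)=-\log|e^{\ii k\psi}q_k(\cos\psi)|$ is nonnegative and harmonic in the upper half-plane. This proves \eqref{qU}. Harnack's inequality, after rescaling by $k/\log k$, gives $h(\psi_*)\leqslant Ch(\ii t)$ with $t=\log k/k$. Here $C$ does not depend on the momentum.

At $\psi=\ii t$, all $\omega_j$ lie in $[-1,0]$. So the $j$th factor of $\Pi_k$ is at least $1/(1+\beta_j)=1-r_j/(2j)\geqslant e^{-r_j/j}$. By \eqref{product} and the location of the zeros, $\Pi_m\geqslant e^{-mt}q_m(\cosh t)\geqslant e^{-mt}$. Taking $m=\lceil\sqrt{c_\eta}\,k\rceil$, we get
\[
h(\ii t)\leqslant\log2+mt+\sum_{j=m}^{k-1}\frac{r_j}j\leqslant2+2\sqrt{c_\eta}\log k .
\]
This proves \eqref{qL} for small $c_\eta$.

\emph{Case (b).} Let $m=\lfloor1/(8\psi_0)\rfloor$, and let $\psi$ be as in \eqref{qU}. Then $z=e^{\ii\psi}$ satisfies $|1-z^2|\geqslant\sin\psi_0$. For $j\geqslant m$, we have $\beta_j=(r+o(1))/(2j)$ and
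\begin{equation}\label{omega}
\omega_{j+1}=z^2\omega_j+O(1/j).
\end{equation}
Thus $(1-z^2)\omega_j=\omega_j-\omega_{j+1}+O(1/j)$. Summation by parts gives $\sum_{j=m}^{k-1}\omega_j/j=O(1/(m\psi_0))=O(1)$. Uniformly in $\psi$, it follows that
\[
\log\Big|\frac{\Pi_k}{\Pi_m}\Big|=-\sum_{j=m}^{k-1}\beta_j(1+\re\omega_j)+O(1)=\log\Lambda+o(\log k).
\]
Since $|\Pi_m|\leqslant1$, \eqref{product} gives \eqref{qU}.

Now let $\psi=\psi_*$. The expression $z^mq_m(\cos\psi)$ is a polynomial in $z$ of degree $2m$. It is bounded by $1$ on the unit disc and equals $1$ at $z=1$. By Bernstein's inequality, it differs from $1$ by at most $2m|\psi_*|\leqslant\frac12$. Hence $|\Pi_m|\geqslant\frac12$. Finally, iterating \eqref{omega} over the last $\lfloor k/\sqrt{\log k}\rfloor$ indices and using $\im\psi_*\asymp\log k/k$ shows that $\omega_k=o(1)$. So \eqref{product} gives \eqref{qL}.
\end{proof}

By \eqref{crude}, the exponent $d/2$ in part (a) is the largest possible. For regular momentum, Theorems~\ref{thm:main} and~\ref{thm:weak}(a) show that the worst-case amplification drops from nearly $k^{d/2}$ to at most $2$ as $r_k/\log k$ passes from a small constant to a large one. Part (b) shows that the amplification can persist for almost as long as \texttt{PnP-ISTA} takes to halve the error.

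\begin{corollary}\label{cor:classical}
Suppose $r_k\to r\leqslant3d/2$; this includes the classical \texttt{FISTA} momentum for all $d\geqslant2$. Let $0<\eta<1$, and let $T$ be large. For every $k\leqslant T^{1-\eta}$, there is a problem, depending on $k$, with halving time at most $T$ and $\|p_k(\PP)\|_\infty\geqslant1$.
\end{corollary}

\begin{proof}
Choose $\nu\in(1,2)$ with $\nu(1-\eta)<1$. Then $d(2+\nu)/8-r(2-\nu)/4\geqslant d(\nu-1)/2>0$, and $Ck^\nu\leqslant T$. So Theorem~\ref{thm:weak}(b) covers all $k$ above some $k_0$ that does not depend on $T$. For $k\leqslant k_0$, take one fixed problem with a pixel $i$ at distance more than $3k_0$ from the observed set. Then $(p_k(\PP)\one)_i=p_k(1)=1$.
\end{proof}

\begin{remark}\label{rem:dsg}
The bounds of Theorem~\ref{thm:weak} also hold for \texttt{DSG-NLM} itself, if the step size may depend on $k$. Use one-pixel patches, a hat window of radius one, and a guide that is constant on each shell $S_j$. The jump in the guide multiplies the affinities between $S_j$ and $S_{j+1}$ by a factor $\chi_j$, which we are free to choose. The normalizing factors are bounded above and below, and they differ by $O(\max_j\chi_j)$ from their values at $\chi=0$. We can therefore choose $\chi_j\asymp\varepsilon\ell_j$ so that the total weight between the two shells is $\varepsilon|S_{j+1}|(1+O(1/\ell))$. The weights inside the shells are bounded below, so Steps 2 and 3 of Lemma~\ref{lem:horn} apply unchanged. With $\A=\I$ and $\gamma=\sin^2\psi_0$, we get $\PP=\cos^2\psi_0\,\W_0$. The jumps are of order $\sqrt{\log k}$ bandwidths. We make no claim of this kind when the ratio of contrast to bandwidth is bounded.
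\end{remark}

\section{Conclusion}

Momentum sequences that all give linear convergence can behave very differently at an individual pixel. For inpainting with local kernel denoisers and regular momentum, damping of order $\log k$ is necessary and sufficient, up to constants, to keep the worst-case pixel error bounded. At this damping, \texttt{PnP-FISTA} follows the \texttt{PnP-ISTA} trajectory, and for $d\geqslant2$ it does so at the best order of speed available to a denoiser-local algorithm. The negative results are worst-case statements, and we have not measured the effect on natural images. We do not know the exact constant in the threshold, whether $\log^2k$ can be replaced by $\log k$ for deblurring, or whether the uniform bound of Corollary~\ref{cor:main} extends to some class of nonlinear denoisers.

\end{document}
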